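\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\disc}{disc}

\title{Symmetric integer companion matrices of order $n+1$\\
for monic integer polynomials with only real roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Fiedler (1990), a monic polynomial with distinct real roots is
the characteristic polynomial of an explicit real symmetric arrowhead matrix.
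This matrix contains square roots, so in general it cannot be stored exactly.
We prove that one additional row and column suffice for an exact symmetric
representation: if $u$ is a monic integer polynomial with only real roots, then
for some integer $c$ the polynomial $(x-c)u(x)$ is the characteristic
polynomial of a symmetric integer matrix. In particular, every totally real
algebraic integer of degree $n$ is an eigenvalue of a symmetric integer matrix
of order $n+1$. Order $n$ does not suffice in general, and the previous general
bound was $9n$ (Kummer, 2016). The eigenvectors can be prescribed up to an
arbitrarily small error. Hence, for floating-point coefficients, Fiedler's
matrix can be bordered and rounded to a sufficiently long mantissa with no
error in the roots. These are existence results, with no bound on the entries.
For monic integer polynomials with distinct real roots, we also compute a
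symmetric integer matrix of order $6n$ which has the roots as eigenvalues, in
expected polynomial time.
\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

Roots of polynomials are commonly computed as eigenvalues. When the roots are
real, one would like the matrix to be symmetric, so that its eigenvalues are
well conditioned. One would also like to store it without error, as one can
store the usual companion matrix. These two wishes conflict already for
$u(x)=x^2-3$. A symmetric matrix with this characteristic polynomial has the
form
\[
\begin{bmatrix} a&b\\ b&-a\end{bmatrix},\qquad a^2+b^2=3,
\]
and the last equation has no rational solution (see also
\cite[Proposition 4.1]{Hil}). If square roots are allowed, there is an
explicit formula.

\begin{theorem}[Fiedler \cite{Fie}]\label{fiedler}
Let $u(x)=x^n+a_1x^{n-1}+\cdots+a_n$ have distinct real roots, strictly
interlaced by $d_1,\ldots,d_{n-1}$. Put $D=\diag(d_1,\ldots,d_{n-1})$,
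$\alpha=-a_1-\sum_j d_j$ and $z=[\zeta_1\ \cdots\ \zeta_{n-1}]^T$, where
$\zeta_j^2=-u(d_j)/\prod_{i\ne j}(d_j-d_i)$. Then
\[
F=\begin{bmatrix} D&z\\ z^T&\alpha\end{bmatrix}
\]
is real and $\det(xI-F)=u(x)$.
\end{theorem}

In \cite{JS}, Jakov\v{c}evi\'{c} Stor and Slapni\v{c}ar compute the roots of
$u$ by applying the forward stable arrowhead eigensolver from \cite{JSB} to
$F$. The analysis of that solver assumes a matrix of floating-point numbers,
which $F$ is not. They therefore form $F$ in doubled precision and follow its
errors through the solver, under assumptions on several condition numbers.
This leads to the question studied here: \emph{how much must a symmetric
companion matrix be enlarged before it can be stored exactly?} After scaling
$x$ by a power of two, a monic polynomial with binary floating-point
coefficients has integer coefficients, so we ask for a symmetric integer
matrix.

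In this form the question has a long history. Over $\Q$, Bender \cite{Ben}
proved that a monic polynomial with only real roots and with a factor of odd
degree is the characteristic polynomial of a symmetric matrix. Thus order
$n+1$ suffices when arbitrary denominators are allowed. Over $\Z$, even the
existence of a matrix of some order was a conjecture of Hoffman \cite{Hof},
proved by Estes \cite{Est}; another proof is due to Salez \cite{Sal}. Bass,
Estes and Guralnick \cite{BEG} asked whether the order can be bounded linearly
in $n$. Kummer \cite{Kum} answered this with the bound $9n$, which is the best
general bound known to us. Estes and Guralnick \cite{EG} conjectured that, for
$u$ with distinct roots, no eigenvalues other than the roots are needed.
Dobrowolski \cite{Dob} disproved this, and further counterexamples are given
in \cite{MY}. Recently it was shown in \cite{Pre} that $u^4$ is the
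characteristic polynomial of a symmetric integer matrix if $u$ is irreducible,
defines a primitive totally real field, and has a sufficiently large
discriminant in terms of its degree.

We show that a single additional eigenvalue is always enough. \emph{For every
monic $u\in\Z[x]$ of degree $n$ with only real roots, there are a symmetric
integer matrix $A$ of order $n+1$ and an integer $c$ with}
\[
\det(xI-A)=(x-c)\,u(x).
\]
The polynomial may be reducible and may have multiple roots. The full
statement is Theorem \ref{main}. For every $n\ge2$ there are polynomials for
which order $n$ is impossible (Remark \ref{sharp}). The case $n=1$ is trivial,
and we assume $n\ge 2$ throughout.

The construction has two steps:
\begin{enumerate}
\item solve the problem in some positive definite unimodular lattice of rank
$n+1$, using trace forms as in \cite{Ben,BEG}, and then
\item move the solution to the lattice $\Z^{n+1}$ along a rational curve of
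orthogonal matrices, chosen so that no two of the $n$ moving eigenvectors have
a common pole.
\end{enumerate}
The second step is the main point. The number of positive definite unimodular
lattices grows very rapidly with the rank, and only $\Z^{n+1}$ has an
orthonormal basis. The second step reaches this lattice without increasing the
rank.

We use four classical facts. For a prime $q$, a subscript $q$ on a lattice or
a rational space denotes its $q$-adic completion. A lattice is
\emph{unimodular} if it equals its dual, and it is then \emph{odd} if
$\ip xx$ is odd for some $x$ in it. The Hilbert symbol of a local field $k$ is
written $(a,b)_k$.

\begin{itemize}
\item[(F1)] Every ray class of a number field, for a modulus which may include
the real places, contains infinitely many prime ideals of prime norm.
Infinitely many primes split completely in any given number field
\cite[Chapter VII]{Neu}.

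\item[(F2)] A nondegenerate form $\diag(a_1,\ldots,a_N)$ over $\Q_q$ is
determined by $N$, its determinant modulo squares, and its Hasse invariant
$h_q=\prod_{i<j}(a_i,a_j)_{\Q_q}$. A positive definite rational form satisfies
$\prod_q h_q=1$. For odd $q$, every $\Z_q$-lattice has an orthogonal basis,
and a unimodular one with square determinant has an orthonormal basis
\cite[\S\S63, 71, 92]{OM}.

\item[(F3)] Let $[k:\Q_2]=f$. Then $k^\times/k^{\times2}$ has dimension $f+2$
over $\mathbb F_2$, and the Hilbert symbol is nondegenerate on it. The square
$I^2(k)$ of the fundamental ideal of the Witt ring has two elements. A nonzero
scalar multiple of $\diag(1,-a,-b,ab)$ represents the nonzero element exactly
when $(a,b)_k=-1$ \cite[\S63]{OM}. Composing forms with the trace gives an
isomorphism $I^2(k)\to I^2(\Q_2)$ \cite[Theorem 2.3]{Mil}.

\item[(F4)] Let $\Lambda$ be a positive definite odd unimodular lattice of
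rank at least $3$, and let $p$ be an odd prime. Then $\Lambda\otimes\Q$
contains a lattice $\Lambda'$ with an orthonormal basis such that
$\Lambda'_q=\Lambda_q$ for all $q\neq p$. This is Kneser's consequence of
strong approximation, since such lattices of a given rank form a single spinor
genus \cite{Kne}, \cite[\S\S102, 104, 106]{OM}.
\end{itemize}

Section \ref{sec:con} describes the construction, and Section \ref{sec:exact}
proves that it works. There we find the initial lattice in Section
\ref{sec:lattice}, choose the poles in Section \ref{sec:poles}, and prove the
main theorem and its floating-point version in Section \ref{sec:int}. Section
\ref{sec:poly} gives a polynomial time algorithm for a larger order. Section
\ref{sec:ex} contains two examples.

\section{The construction}\label{sec:con}

Write $u=u_1\cdots u_r$ with monic irreducible factors, repeated according to
multiplicity. Let
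\[
K_j=\Q[x]/(u_j),\qquad E=K_1\times\cdots\times K_r .
\]
Let $\OO$ be the product of the rings of integers of the fields $K_j$, and let
$\lambda\in\OO$ be the class of $x$. There are $n$ homomorphisms
$\sigma_i:E\to\R$, and the numbers $\lambda_i=\sigma_i(\lambda)$ are the roots
of $u$.

Let $\delta\in E$ be totally positive, that is,
$\delta_i=\sigma_i(\delta)>0$ for all $i$, and let $\omega$ be a positive
integer. On the space $V=E\oplus\Q w$ of dimension $n+1$ we use the positive
definite form
\begin{equation}\label{form}
\ip{x+sw}{x'+s'w}=\Tr(\delta xx')+\omega ss'.
\end{equation}
For $c\in\Q$, the operator
\[
\mathcal A_c(x+sw)=\lambda x+csw
\]
is self-adjoint and has the eigenvalues $\lambda_1,\ldots,\lambda_n,c$. Our
aim is a lattice in $V$ which has an orthonormal basis and is preserved by
some $\mathcal A_c$.

Let $\Omega\subset\mathbb C$ be the field generated by $\sqrt{-1}$,
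$\sqrt\omega$ and all $\lambda_i$ and $\sqrt{\delta_i}$. It is a Galois
extension of $\Q$. We extend (\ref{form}) bilinearly to $V\otimes\Omega$. The
primitive idempotents $e_1,\ldots,e_n$ of $E\otimes\Omega$ are mutually
orthogonal, and
\begin{equation}\label{idem}
\ip{e_i}{e_i}=\delta_i,\qquad xe_i=\sigma_i(x)e_i,\qquad
x=\sum_{i=1}^n\frac{\ip{x}{e_i}}{\delta_i}\,e_i\qquad(x\in E).
\end{equation}

Given vectors $\xi_a$, let $\Xi$ be the matrix with columns $\xi_a$, and let
$\Xi^*x$ be the vector with components $\ip{\xi_a}{x}$. For a nonsingular
matrix $T$ put
\[
\Phi(\Xi,T)=I-\Xi T^{-1}\Xi^* .
\]
Multiplying out gives
\[
\Phi^*\Phi=I-\Xi T^{-T}(T+T^T-\Xi^*\Xi)T^{-1}\Xi^*,
\]
so $\Phi$ is an isometry whenever $T+T^T=\Xi^*\Xi$. The formula for the
inverse of a block triangular matrix gives
\begin{equation}\label{WY}
\Phi(\Xi_1,T_1)\,\Phi(\Xi_2,T_2)=
\Phi\left(\begin{bmatrix}\Xi_1&\Xi_2\end{bmatrix},
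\begin{bmatrix}T_1&\Xi_1^*\Xi_2\\0&T_2\end{bmatrix}\right).
\end{equation}
These are the identities behind the compact WY representation of orthogonal
matrices \cite{SVL,SB}.

Put $s_i=\sqrt{-\delta_i/\omega}\in\Omega$, and let
$\beta_1,\gamma_1,\ldots,\beta_\nu,\gamma_\nu\in E$ be parameters. For each of
the $2n\nu$ indices $a=(l,i,\pm)$, with $1\le l\le\nu$ and $1\le i\le n$, we
write $i(a)=i$ and define
\begin{equation}\label{data}
\xi_a=e_i\pm s_iw,\qquad
\theta_a=\sigma_i(\beta_l)\pm s_i\,\sigma_i(\gamma_l).
\end{equation}
Then $\ip{\xi_a}{\xi_a}=0$. Assume that the $\theta_a$ are distinct and
nonzero, and that the skew-symmetric Cauchy-like matrix $P$,
\[
P_{ab}=\frac{\ip{\xi_a}{\xi_b}}{\theta_a-\theta_b}\quad(a\ne b),
\qquad P_{aa}=0,
\]
is nonsingular. The matrix $T(t)=\diag(\theta_a-t)\,P$ satisfies
$T(t)+T(t)^T=\Xi^*\Xi$. Hence
\[
Q(t)=\Phi(\Xi,T(t))
\]
is an isometry for every $t$ different from the $\theta_a$.

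An automorphism of $\Omega$ permutes the $e_i$ in the same way as the
$\sigma_i$, and it permutes the $s_i$ in that way up to signs. It therefore
permutes the pairs $(\xi_a,\theta_a)$. Since $Q(t)$ does not depend on the
order of these pairs, its entries in a basis of $V$ are rational functions of
$t$ with coefficients in $\Q$. They are regular at $0$ and at $\infty$, and
$Q(\infty)=I$. Finally, if $y_a$ are the columns of $\Xi P^{-1}$, then
\begin{equation}\label{poles}
Q(t)e_j=e_j-\delta_j\sum_{a:\ i(a)=j}\frac{y_a}{\theta_a-t},
\qquad j=1,\ldots,n.
\end{equation}

Algorithm \ref{alg} lists the choices in the order in which they are made.

\begin{algorithm}
\caption{Symmetric integer companion matrix of order $n+1$}\label{alg}
\begin{enumerate}
\item Choose $\delta$, $\omega$ and an odd unimodular lattice
$\Lambda\subset V$ with $\Lambda\cap E=\OO$ (Lemma \ref{initial}).
\item Choose an odd prime $p$ which splits completely in $\Omega$, and a
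lattice $\Lambda'$ with an orthonormal basis $v_1,\ldots,v_{n+1}$ such that
$\Lambda'_q=\Lambda_q$ for all $q\ne p$ (facts (F1) and (F4)).
\item Choose $\nu$ and $\beta_l,\gamma_l$ so that $Q(0)\Lambda_p=\Lambda'_p$
(Lemma \ref{choose}).
\item Choose $t\in\Q$ which is $p$-adically small and is $q$-adically large
for a certain finite set of other primes $q$ (Lemma \ref{stable}).
\item Choose $c$ (Lemma \ref{border}), and return the matrix $A$ of
$\mathcal A_c$ in the orthonormal basis
$Q(t)^{-1}v_1,\ldots,Q(t)^{-1}v_{n+1}$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The lattice $Q(t)^{-1}\Lambda'$ agrees with $\Lambda$ away from $p$ when
$t=\infty$, and at $p$ when $t=0$. One rational $t$ can imitate these two
values at finitely many primes, but it brings new primes into the
denominators. By (\ref{poles}), each new prime affects at most one of the $n$
eigenvectors, and such a defect can be absorbed by the free eigenvalue $c$.
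Realization formulas for rational matrix functions with prescribed poles are
standard \cite{BGR}, and rational curves are a familiar source of integral
points in arithmetic geometry, see for example \cite{HT}. Our contribution is
the choice (\ref{data}), which keeps the poles apart and still connects any
two of the $p$-adic lattices in question.
\end{remark}

\section{Exactness of the construction}\label{sec:exact}

\subsection{The initial lattice}\label{sec:lattice}

\begin{lemma}\label{initial}
There are a totally positive $\delta\in E$, a positive integer $\omega$, and
an odd unimodular lattice $\Lambda\subset V$ such that $\Lambda\cap E=\OO$.
\end{lemma}

\begin{proof}
\emph{The prime $2$.} The algebra $E_2$ is a product of finite extensions $k$
of $\Q_2$ whose degrees add up to $n$. Let $\delta^{\circ}$ generate the
inverse different of $E_2$. For $a\in\OO_2^\times$, the form
$\Tr(a\delta^{\circ}xx')$ is unimodular on $\OO_2$. Its determinant is
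$\Nm(a)\omega^{\circ}$, where $\omega^{\circ}\in\Z_2^\times$ does not depend
on $a$. Let $\varphi_a$ be the orthogonal sum of this form and the
one-dimensional form with coefficient $\Nm(a)\omega^{\circ}$. Then $\varphi_a$
has square determinant. We claim that $h_2(\varphi_a)=1$ for some $a$.

Otherwise all $\varphi_a$ are isometric over $\Q_2$ by (F2). Then
$\varphi_1-\varphi_a-\varphi_b+\varphi_{ab}=0$ in the Witt group for all
$a,b\in\OO_2^\times$. The left side is the sum, over the fields $k$, of the
traces of $\delta^{\circ}\diag(1,-a,-b,ab)$, plus
$\omega^{\circ}\diag(1,-\Nm a,-\Nm b,\Nm ab)$. By (F3),
\begin{equation}\label{hilbert}
\prod_k(a,b)_k=(\Nm a,\Nm b)_{\Q_2}\qquad(a,b\in\OO_2^\times).
\end{equation}
Both sides are bilinear forms on the $\mathbb F_2$-space
$\OO_2^\times/\OO_2^{\times2}$. The units of $k$ form a hyperplane in
$k^\times/k^{\times2}$, and restriction to a hyperplane lowers the rank of a
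form by at most $2$. So the left side of (\ref{hilbert}) has rank at least
$\sum_k[k:\Q_2]=n\ge2$. The right side has rank at most $1$, since
$(x,x')_{\Q_2}=(-1)^{(x-1)(x'-1)/4}$ for units $x,x'$. This contradiction
proves the claim. We fix $a$ with $h_2(\varphi_a)=1$.

\emph{Choice of $\delta$ and $\omega$.} Let $K$ be one of the fields $K_j$,
with different $\mathfrak d$. Suppose that a generator of
$\mathfrak d^{-1}\otimes\Z_q$ is given for each $q$ in a finite set of primes.
Then there is a totally positive element of $K$ which equals each given
generator times the square of a local unit, and whose product with
$\mathfrak d$ is a prime ideal of arbitrarily large prime norm. Indeed, let
$M$ be $8$ times the product of these primes, so that elements congruent to
$1$ modulo $M$ are squares of units at all of them. By weak approximation,
some totally positive $\kappa\in K$ has ratio $\equiv1 \pmod M$ to each given
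generator. The ideal $\kappa\mathfrak d$ is prime to $M$, and we apply (F1) to
its ray class modulo $M$ and the real places.

In this way we choose, one after another, the components
$\delta^{(j)}\in K_j$ of $\delta$. We require that
$\delta\in a\delta^{\circ}\OO_2^{\times2}$, and that the prime norms
\[
\ell_j=\Nm(\delta^{(j)})\disc(K_j)
\]
be distinct, odd, and prime to all $\disc(K_i)$. We put
$\omega=\ell_1\cdots\ell_r$. The form $\Tr(\delta^{(j)}xx')$ is integral on
the ring of integers of $K_j$, with determinant $\ell_j$. Over $\Z_{\ell_j}$
it has an orthogonal basis in which one vector $x_j$ satisfies
$\ip{x_j}{x_j}=\ell_j\eta_j$ with a unit $\eta_j$, and the other vectors have
unit norm. Consider the conditions
\begin{equation}\label{legendre}
-\eta_j\,\omega/\ell_j\ \text{ is a square modulo }\ell_j .
\end{equation}
When the last component $\delta^{(r)}$ is chosen, we can enforce
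(\ref{legendre}) for all $j<r$. Indeed, $\ell_j$ is unramified in $K_r$, so
the norm maps the local units onto $\Z_{\ell_j}^\times$. By prescribing
$\delta^{(r)}$ also at $\ell_j$, we can thus prescribe the quadratic character
of $\ell_r$ modulo $\ell_j$.

The lattice $\Lambda^{\circ}=\OO\oplus\Z w$ is integral with determinant
$\omega^2$. We have $h_q(V)=1$ for $q\nmid2\omega$. Also $h_2(V)=1$, since
$V_2$ is isometric to $\varphi_a$. At $\ell_j$, the form is diagonal with
$n-1$ units and the two entries $\ell_j\eta_j$ and $\omega$. Hence
$h_{\ell_j}(V)=(\ell_j\eta_j,\omega)_{\Q_{\ell_j}}$, which equals $1$ exactly
when (\ref{legendre}) holds. The product formula in (F2) now shows that
(\ref{legendre}) holds for $j=r$ as well.

\emph{The lattice.} By (\ref{legendre}) there is $s\in\Z_{\ell_j}^\times$
with $\ell_j\eta_j+s^2\omega=0$. The vector $(x_j+sw)/\ell_j$ is isotropic and
has integral products with $\Lambda^{\circ}_{\ell_j}$. Adjoining it gives an
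integral lattice which contains $\Lambda^{\circ}_{\ell_j}$ with index
$\ell_j$, and which is therefore unimodular. Since $s$ is a unit, the
intersection with $E_{\ell_j}$ does not change. Let $\Lambda$ be the lattice
with these completions at $\ell_1,\ldots,\ell_r$ and with
$\Lambda_q=\Lambda^{\circ}_q$ elsewhere. It is unimodular, and
$\Lambda\cap E=\OO$. It is odd because $\ip ww=\omega$ is odd.
\end{proof}

\subsection{Choosing $\theta_a$}\label{sec:poles}

Let $p$ and $\Lambda'$ be as in step 2 of Algorithm \ref{alg}, and fix an
embedding $\Omega\subset\Q_p$. We first need a $p$-adic version of the Givens
QR factorization. Only rotations in the planes $(i,n+1)$, the off-diagonal
positions of an arrowhead matrix, are allowed.

\begin{lemma}\label{givens}
Let $p$ be odd, with $\sqrt{-1}\in\Q_p$. Every orthogonal matrix of order
$n+1$ over $\Q_p$ with determinant $1$ is a product of rotations in the
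coordinate planes $(i,n+1)$, $1\le i\le n$.
\end{lemma}

\begin{proof}
Conjugation by a right-angle rotation in the plane $(j,n+1)$ turns the
rotations in the plane $(i,n+1)$ into those in the plane $(i,j)$. So we may
use all coordinate planes. In the coordinates $x_1\pm\sqrt{-1}\,x_2$, the
rotations of a plane are the matrices $\diag(\rho,\rho^{-1})$,
$\rho\in\Q_p^\times$. They act transitively on each conic
$x_1^2+x_2^2=\kappa\ne0$, and $|x_2|_p$ is unbounded on such a conic.

Let $x$ be the last column of the matrix, so that $\sum x_i^2=1$. Suppose that
$x$ has $k\ge3$ nonzero components. The sums $x_i^2+x_j^2$ over all pairs of
them add up to $k-1$, so one of these sums, say $x_1^2+x_2^2$, is nonzero. Let
$x_3$ be a third nonzero component. A rotation in the plane $(1,2)$ makes
$|x_2|_p>|x_3|_p$. Then $x_2^2+x_3^2$ is a nonzero square, so a rotation in
the plane $(2,3)$ annihilates $x_3$. We repeat this until at most two nonzero
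components remain. Their squares add up to $1$, so further rotations take $x$
to the last coordinate vector. Induction on the order completes the proof.
\end{proof}

\begin{lemma}\label{choose}
There are $\nu\ge1$ and $\beta_l,\gamma_l\in E$ such that the $\theta_a$ are
distinct and nonzero, $P$ is nonsingular, and $Q(0)\Lambda_p=\Lambda'_p$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of isometries of $V_p$ which map $\Lambda_p$ onto
$\Lambda'_p$. It is open in the orthogonal group. Both lattices have
orthonormal bases by (F2), so $\mathcal U$ contains an element of determinant
$1$. We apply Lemma \ref{givens} to this element in the orthonormal basis
\begin{equation}\label{frame}
f_i=e_i/\sqrt{\delta_i}\quad(1\le i\le n),\qquad f_{n+1}=w/\sqrt\omega .
\end{equation}
After inserting identity factors we obtain, for some $\nu\geq 1$,
\[
R_1R_2\cdots R_{n\nu}\in\mathcal U,
\]
where $R_j$, for $j=(l-1)n+i$, is a rotation in the plane spanned by $e_i$ and
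$w$. It multiplies $e_i+s_iw$ by some $\rho_j\in\Q_p^\times$, and $e_i-s_iw$
by $\rho_j^{-1}$. Since $\mathcal U$ is open, we may perturb the factors so
that all $\rho_j\ne1$.

For the moment we regard the $\theta_a$ as free parameters in $\Q_p$. We group
the indices $(l,i,+)$ and $(l,i,-)$ into the block number $j=(l-1)n+i$, and
put
\[
\theta_{(l,i,+)}=\rho_j\tau^{j},\qquad \theta_{(l,i,-)}=\tau^{j},
\qquad \tau\in\Q_p^\times .
\]
For small $\tau$ these numbers are distinct and nonzero. The off-diagonal
entries of $T(0)$ are $\ip{\xi_a}{\xi_b}\,\theta_a/(\theta_a-\theta_b)$. Since
$\ip{e_i+s_iw}{e_i-s_iw}=2\delta_i$, the $j$-th diagonal block of $T(0)$ is
\[
T_j=2\delta_i\begin{bmatrix}0&\rho_j/(\rho_j-1)\\ 1/(1-\rho_j)&0\end{bmatrix}.
\]
Let $\Xi_j=[\,e_i+s_iw\ \ \ e_i-s_iw\,]$. The map $\Phi(\Xi_j,T_j)$ fixes the
vectors orthogonal to $e_i$ and $w$. It multiplies the first column of $\Xi_j$
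by $1-(1-\rho_j)=\rho_j$, and the second by $1-(\rho_j-1)/\rho_j=\rho_j^{-1}$.
Thus $\Phi(\Xi_j,T_j)=R_j$.

As $\tau\to0$, the quotient $\theta_a/(\theta_a-\theta_b)$ tends to $1$ if $a$
lies in an earlier block than $b$, and to $0$ if it lies in a later block.
Hence $T(0)$ tends to the nonsingular block upper triangular matrix with
diagonal blocks $T_j$ and with blocks $\Xi_j^*\Xi_{j'}$ for $j<j'$. By
repeated use of (\ref{WY}),
\[
Q(0)\longrightarrow R_1R_2\cdots R_{n\nu}.
\]
For small $\tau$, therefore, $P$ is nonsingular and $Q(0)\in\mathcal U$.

So the required conditions hold on a nonempty open set of vectors
$(\theta_a)\in\Q_p^{2n\nu}$. The map $(\sigma_1,\ldots,\sigma_n)$ takes a
$\Q$-basis of $E$ to a basis of $\Q_p^n$, so its image is dense. Since
$s_i\ne0$, the vectors $(\theta_a)$ of the form (\ref{data}) are dense in
$\Q_p^{2n\nu}$, and one of them lies in that open set.
\end{proof}

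\subsection{Integrality of $A$}\label{sec:int}

Fix the parameters from Lemma \ref{choose}. For rational $t$ different from
the $\theta_a$, let
\[
\Lambda(t)=Q(t)^{-1}\Lambda' .
\]
This lattice has the orthonormal basis
$Q(t)^{-1}v_1,\ldots,Q(t)^{-1}v_{n+1}$.

\begin{lemma}\label{stable}
There is a finite set $S$ of primes, with $p\notin S$, which has the following
property. If $|t|_p$ is sufficiently small and $|t|_q$ is sufficiently large
for every $q\in S$, then multiplication by $\lambda$ preserves
$\Lambda(t)\cap E$.
\end{lemma}

\begin{proof}
Choose $S$ so that, at every prime of $\Omega$ not lying over $S\cup\{p\}$,
\begin{itemize}
\item[-] the numbers $\theta_a$, and the coordinates of all $e_i$ and $y_a$ in
the basis $v_1,\ldots,v_{n+1}$, are integral, and
\item[-] the numbers $\delta_i$ and $\theta_a-\theta_b$, $a\ne b$, are units.
\end{itemize}
This set does not depend on $t$. Let $x\in\Lambda(t)\cap E$. It suffices to
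show that $\lambda x\in\Lambda(t)_q$ for every prime $q$.

First let $q\in S\cup\{p\}$. If $q\in S$, then $Q(t)$ is $q$-adically close to
$I$, so $\Lambda(t)_q=\Lambda'_q=\Lambda_q$. If $q=p$, then $Q(t)$ is close to
$Q(0)$, so $Q(t)\Lambda_p=\Lambda'_p$ and again $\Lambda(t)_q=\Lambda_q$. In
both cases $x\in\Lambda_q\cap E_q=\OO_q$, and so
$\lambda x\in\OO_q\subset\Lambda(t)_q$.

Now let $q\notin S\cup\{p\}$, and let $\mathcal R$ be the valuation ring of a
completion of $\Omega$ over $q$. Since the differences $\theta_a-\theta_b$ are
units, at most one index $a$ satisfies $|\theta_a-t|_q<1$. Let $i=i(a)$ if
there is such an index, and let $i=1$ otherwise. For $j\ne i$, formula
(\ref{poles}) gives $Q(t)e_j\in\Lambda'\otimes\mathcal R$. Thus
$e_j\in\Lambda(t)\otimes\mathcal R$, and therefore also
$\ip{x}{e_j}\in\mathcal R$. The roots of $u$ are algebraic integers, so by
(\ref{idem}),
\[
\lambda x=\lambda_i\,x+\sum_{j\ne i}(\lambda_j-\lambda_i)
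\frac{\ip{x}{e_j}}{\delta_j}\,e_j\ \in\ \Lambda(t)\otimes\mathcal R .
\]
The coordinates of $\lambda x$ in a basis of $\Lambda(t)$ are rational and lie
in $\mathcal R$. Hence $\lambda x\in\Lambda(t)_q$.
\end{proof}

It remains to choose the additional eigenvalue.

\begin{lemma}\label{border}
Let $\Gamma\subset V$ be a unimodular lattice such that multiplication by
$\lambda$ preserves $\Gamma\cap E$. Then there are integers $c_0$ and $m\ge1$
such that $\mathcal A_c\Gamma\subset\Gamma$ for all $c\in c_0+m\Z$.
\end{lemma}

\begin{proof}
Let $w_0$ generate $\Gamma\cap\Q w$, and put $m=\ip{w_0}{w_0}$. Since $w_0$ is
primitive and $\Gamma$ is unimodular, there is $y\in\Gamma$ with
$\ip{y}{w_0}=1$. Then $\Gamma=(\Gamma\cap E)\oplus\Z y$. By unimodularity,
$\mathcal A_c$ preserves $\Gamma$ if $\ip{\mathcal A_cx}{x'}\in\Z$ for all
$x,x'\in\Gamma$. This holds by assumption if $x\in E$, and by symmetry if
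$x'\in E$. The only remaining condition is
\[
\ip{\mathcal A_cy}{y}=\ip{\mathcal A_0y}{y}+c/m\in\Z .
\]
It holds for $c\in c_0+m\Z$, where $c_0=-m\ip{\mathcal A_0y}{y}$. The rational
number $c_0$ is then an eigenvalue of an integer matrix, so it is an integer.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $u\in\Z[x]$ be monic of degree $n\ge2$ with only real roots
$\lambda_1,\ldots,\lambda_n$, not necessarily distinct. Let $W_0$ be any real
orthogonal matrix of order $n+1$, and let $\varepsilon>0$. Then there are a
real orthogonal matrix $W$ with $\|W-W_0\|_2<\varepsilon$, and integers $c_0$
and $m\ge1$, such that
\begin{equation}\label{Ac}
A_c=W\diag(\lambda_1,\ldots,\lambda_n,c)\,W^T
\end{equation}
has integer entries for every $c\in c_0+m\Z$. In particular, for these $c$,
the polynomial $(x-c)u(x)$ is the characteristic polynomial of a symmetric
integer matrix.
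\end{theorem}

\begin{proof}
Carry out steps 1 and 2 of Algorithm \ref{alg}. Regard (\ref{frame}) as an
orthonormal basis of $V\otimes\R$, and let $W'=[\ip{v_j}{f_i}]_{j,i}$.

We can arrange that $\|W'-W_0\|_2<\varepsilon/2$. Indeed, transforming the
basis $v_j$ by an orthogonal matrix $Z$ with entries in $\Z[1/p]$ replaces
$W'$ by $ZW'$, and does not change $\Lambda'_q$ for $q\ne p$. Since $p$ splits
in $\Q(\sqrt{-1})$, we have $p=a^2+b^2$ with integers $a,b$. The number
$(a+b\sqrt{-1})^2/p$ has modulus $1$ and is not a root of unity, so its powers
give a dense set of plane rotations with entries in $\Z[1/p]$. Rotations in
coordinate planes and sign changes generate the real orthogonal group. Hence
the matrices $Z$ are dense in it.

Now apply Lemmas \ref{choose} and \ref{stable}, and take
\[
t=p^{k'}\Big/\prod_{q\in S}q^{k}.
\]
We first choose $k$ large and then $k'$ large. Then $t$ satisfies the
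conditions of Lemma \ref{stable}, and is also as large in $\R$ as we wish.
Since $Q(\infty)=I$, the orthogonal matrix
$W=[\ip{Q(t)^{-1}v_j}{f_i}]_{j,i}$ satisfies $\|W-W'\|_2<\varepsilon/2$.

By Lemma \ref{border} with $\Gamma=\Lambda(t)$, the matrix of $\mathcal A_c$
in the orthonormal basis $Q(t)^{-1}v_j$ has integer entries for all
$c\in c_0+m\Z$. The vectors $f_i$ are eigenvectors of $\mathcal A_c$, so this
matrix is (\ref{Ac}).
\end{proof}

\begin{remark}\label{sharp}
For no $n\ge2$ can the order $n+1$ be replaced by $n$. Suppose that a
symmetric integer matrix $A$ has characteristic polynomial
$(x^2-3)(x-2)^{n-2}$. Then $\Pi=A^2-3I$ is an orthogonal projector with
integer entries. From $\Pi_{jj}=\sum_k\Pi_{jk}^2$ we see that $\Pi$ is
diagonal. Since $A$ commutes with $\Pi$, it has a principal submatrix of order
$2$ with characteristic polynomial $x^2-3$, which is impossible.
\end{remark}

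\begin{corollary}
Every totally real algebraic integer of degree $n\ge2$ is an eigenvalue of a
symmetric matrix of order $n+1$ whose entries are positive integers.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the minimal polynomial. Choose $W_0$ and
$\varepsilon$ so that the last column of $W$ is positive, and take $c$ large.
\end{proof}

The next corollary answers the question from Section \ref{sec:intro} for
floating-point data. It applies in particular to Fiedler's matrix $B=F$.

\begin{corollary}\label{round}
Let $B$ be a real symmetric matrix of order $n\ge2$ whose characteristic
polynomial $u$ has coefficients in $\Z[1/2]$. Let $\gamma\in\R$ and
$\varepsilon>0$. Then there are a symmetric matrix $A$ of order $n+1$ with
entries in $\Z[1/2]$, and $c\in\Z[1/2]$, such that
\[
\left\|A-\begin{bmatrix}B&0\\0&\gamma\end{bmatrix}\right\|_2<\varepsilon,
\qquad \det(xI-A)=(x-c)\,u(x).
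\]
\end{corollary}

\begin{proof}
After multiplying $B$, $\gamma$ and $\varepsilon$ by a power of two, we may
assume that $u\in\Z[x]$. Write
$\diag(B,\gamma)=W_0\diag(\lambda_1,\ldots,\lambda_n,\gamma)W_0^T$, and take
$W$ from Theorem \ref{main} sufficiently close to $W_0$. The matrix $A_c$ is
an affine function of $c$, with integer values at $c_0$ and $c_0+m$. It
therefore has entries in $\Z[1/2]$ for all $c\in c_0+m\Z[1/2]$. This set is
dense in $\R$, so we can take $c$ sufficiently close to $\gamma$.
\end{proof}

The matrices obtained here are in general dense, and we have not bounded the
number of digits in their entries. We therefore do not propose Algorithm
\ref{alg} as a replacement for the root finder from \cite{JS}.

\subsection{A polynomial time construction of order $6n$}\label{sec:poly}

If the eigenvalue $c$ may be multiple, an exact matrix can be computed
efficiently. As in \cite{Kum}, we symmetrize the companion matrix by a
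positive definite form and write this form as a sum of squares. The latter is
done by an integer version of the Cholesky factorization.

\begin{lemma}\label{chol}
Let $\mu$ be a positive integer, and let $G$ be a symmetric integer matrix of
order $n\ge1$ with all eigenvalues in $[5n^2\mu^2,\mu^4]$. Then an integer
$6n\times n$ matrix $X$ with $X^TX=G$ can be computed in expected time
polynomial in $n$ and $\log\mu$.
\end{lemma}

\begin{proof}
Write $G_{11}-1-\mu^2$ as a sum of four squares, which takes expected
polynomial time \cite{RS,PT}. This gives $y_1=(1,\mu,*,*,*,*)^T\in\Z^6$ with
$y_1^Ty_1=G_{11}$. For $j\ge2$ we construct
\[
y_j=\frac{G_{1j}}{G_{11}}\,y_1+\eta_j\in\Z^6,\qquad \eta_j^Ty_1=0 .
\]
The last four components of $y_j$ are obtained by rounding. Their contribution
to $\eta_j^Ty_1$ is at most $\|y_1\|_2\le\mu^2$ in modulus. Next we choose the
integer second component of $y_j$ so that the contribution of the last five
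components is at most $\mu/2$ in modulus. The first component is then
determined by $\eta_j^Ty_1=0$, and it is an integer because
$y_j^Ty_1=G_{1j}$. We have
\[
\|\eta_j\|_2^2\le\mu^2/4+(\mu+1/2)^2+1\le4\mu^2 .
\]

Let $Y=[y_1\ \cdots\ y_n]$. The first row and column of the integer matrix
$G-Y^TY$ vanish. Its remaining block is the Schur complement of $G_{11}$ minus
the Gram matrix of the $\eta_j$. The eigenvalues of this block are at most
$\mu^4$ and at least $5n^2\mu^2-4(n-1)\mu^2\ge5(n-1)^2\mu^2$. We continue with
this block and stack the $n$ resulting matrices of six rows each. All blocks
have entries at most $\mu^4$ in modulus, which gives the time bound.
\end{proof}

\begin{theorem}\label{polytime}
There is a randomized algorithm which, given a monic $u\in\Z[x]$ of degree
$n\ge2$ with distinct real roots, returns an integer $c$ and a symmetric
integer matrix with characteristic polynomial $(x-c)^{5n}u(x)$. The output is
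always correct. Its length and the expected running time are polynomial in the
length of the input.
\end{theorem}

\begin{proof}
Let $C$ be the companion matrix, that is, the matrix of multiplication by $x$
on $\Z[x]/(u)$ in the basis $1,x,\ldots,x^{n-1}$. For $g\in\Z[x]$, let $H(g)$
be the Hankel matrix with entries
\[
H(g)_{jk}=\sum_{i=1}^n\frac{g(\lambda_i)}{u'(\lambda_i)}\lambda_i^{j+k},
\qquad 0\le j,k<n .
\]
By Lagrange interpolation, this entry is the coefficient of $x^{n-1}$ in the
remainder of $x^{j+k}g$ modulo $u$. Hence $H(g)=H(1)g(C)$ is an integer
matrix, and $\det H(1)=\pm1$.

Let $g_1=(x+\kappa)u'(x)$, where the integer $\kappa$ exceeds Cauchy's bound
for the roots. Then $H(g_1)$ is positive definite. For $i\ne j$, the equality
$g_1(\lambda_i)=g_1(\lambda_j)$ holds for at most one $\kappa$. So among $n^2$
consecutive values of $\kappa$ we find one for which the integer
\[
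\Delta=\prod_{i<j}\bigl(g_1(\lambda_i)-g_1(\lambda_j)\bigr)^2
\]
is positive. It is computed as the discriminant of the characteristic
polynomial of $g_1(C)$. Let $\beta$ be the sum of the moduli of all entries of
$H(1)$ and $\Delta H(g_1)$, and put
\[
\mu=6n^2\beta^n,\qquad g=1+\mu^3\Delta g_1,\qquad G=H(g).
\]
The matrix $\Delta H(g_1)$ has determinant at least $1$, so its eigenvalues
lie in $[\beta^{1-n},\beta]$. The eigenvalues of $G$ thus lie between
$\mu^3\beta^{1-n}-\beta\ge5n^2\mu^2$ and $\mu^3\beta+\beta\le\mu^4$. By Lemma
\ref{chol} we compute $X$ with $X^TX=G$.

For every prime $q$, the greatest common divisor of $u$ and $g$ modulo $q$ has
degree at most $1$. Indeed, if $q\mid\mu\Delta$, then $g\equiv1$. Otherwise
the values $g(\lambda_i)$ are distinct modulo a prime over $q$, so at most one
of them vanishes. The ring $\Z[x]/(u,g)$ is finite, since $g(C)$ is
nonsingular, and we have shown that its quotient by any $q$ is spanned by $1$.
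Hence the ring is generated by $1$ as an additive group. So there are
$c\in\Z$ and $g_2\in\Z[x]$ of degree less than $n$ with
\[
x-c\equiv g\,g_2\pmod u .
\]
This is a system of $n$ linear Diophantine equations, which is solved in
polynomial time \cite{KB}. The algorithm returns the integer matrix
\begin{equation}\label{explicit}
A=cI+X\,g_2(C)H(1)^{-1}X^T .
\end{equation}
It is symmetric, because $g_2(C)H(1)^{-1}=H(1)^{-1}H(g_2)H(1)^{-1}$. Moreover,
$AX=cX+Xg_2(C)g(C)=XC$, the matrix $X$ has rank $n$, and $A$ acts as $cI$ on
the kernel of $X^T$. This gives the stated characteristic polynomial.
\end{proof}

\section{Examples}\label{sec:ex}

We give two polynomials for which order $n$ is impossible, together with
matrices of order $n+1$. The matrices come from formula (\ref{explicit}) with
small $g$ and $X$ chosen by hand, not from running Algorithm \ref{alg}.

\begin{example}
Let $u(x)=x^2-7$. Since $7$ is not a sum of two rational squares, no rational
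symmetric matrix of order $2$ has this characteristic polynomial. Take
$g=2x+3$. Then
\[
H(g)=\begin{bmatrix}2&3\\3&14\end{bmatrix}=X^TX,\qquad
X=\begin{bmatrix}1&1\\1&2\\0&3\end{bmatrix},
\]
and $x-8\equiv(2x+3)(2-x)\pmod u$. Formula (\ref{explicit}) gives
\[
A=\begin{bmatrix}4&-3&3\\-3&5&0\\3&0&-1\end{bmatrix},\qquad
\det(xI-A)=(x-8)(x^2-7).
\]
In the notation of Lemma \ref{border}, $w_0=(3,-3,1)^T$ and $m=19$. The
matrices $A+s\,w_0w_0^T$ have the eigenvalues $\pm\sqrt7$ and $8+19s$. For
$s=-1/2$, as in the proof of Corollary \ref{round}, we get a matrix of
floating-point numbers whose norm is exactly $\sqrt7$.
\end{example}

\begin{example}
Let $u(x)=(x^2-6)(x^2-7)$. The argument of Remark \ref{sharp}, with
$\Pi=A^2-6I$, shows that no symmetric integer matrix of order $4$ has this
characteristic polynomial. Each factor alone needs order $3$, so treating the
factors separately gives order $6$. By Theorem \ref{main}, they can share one
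additional eigenvalue. Indeed, for both factors we can take $g=x+2$, $g_2=1$
and $c=-2$, with
\[
X_1=\begin{bmatrix}1&0&0&0&0\\2&1&1&1&0\end{bmatrix}^T,\qquad
X_2=\begin{bmatrix}0&0&0&0&1\\0&1&-1&0&2\end{bmatrix}^T
\]
for $x^2-7$ and $x^2-6$, respectively. Since $X_1^TX_2=0$, the two corrections
to $cI$ in (\ref{explicit}) can be added. This gives
\[
A=\begin{bmatrix}
2&1&1&1&0\\
1&-2&0&0&1\\
1&0&-2&0&-1\\
1&0&0&-2&0\\
0&1&-1&0&2
\end{bmatrix},
\]
with $\det(xI-A)=(x+2)(x^2-6)(x^2-7)$.
\end{example}

\end{document}
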